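\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Decentralised Norm Monitoring by Counting Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the scrip mechanism with which Alechina, Halpern, Kash and Logan
incentivise the members of a multi-agent system to check one another's posts
for norm violations. Their main theorem says that, when agents are numerous
and patient, threshold strategies form an $\epsilon$-Nash equilibrium. We give
a short, self-contained proof, with a positive threshold and perfect
enforcement, that applies one telescoping sum to three quantities. We take
utilities to be normalised, and let the designer choose the token supply and
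distribute it symmetrically. We show that the claim fails for some parameters
if utilities are not normalised or if the supply is arbitrary. When the cost
of monitoring is below an explicit bound, agents in our equilibrium can almost
always afford to post. For higher costs our equilibrium has few tokens and few
posts, which is unavoidable once a check costs more than a post is worth.
\end{abstract}

\section{Introduction}

A norm in a multi-agent system (MAS) has little force unless someone checks
that it is obeyed. Checking is costly, and in an open system it cannot be paid
for by fines, since an offender can simply leave. \citet{AHKL16} proposed
paying for it with \emph{scrip}: an agent spends a token to post content, and
earns tokens by catching a bad post. Their main result (Theorem~1 of that
paper) concerns unintentional violations. It states that for every
$\epsilon>0$, if the agents are sufficiently numerous and patient, then there
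is a $k$ for which ``volunteer to monitor when holding fewer than $k$ tokens''
is an $\epsilon$-Nash equilibrium. The accompanying text makes clear that $k$
is to be positive and that every post is to be checked.

Their proof sketch follows the analysis of scrip systems by \citet{FHK06},
developed in full by \citet{KFH15}. It shows that the token holdings form a
reversible Markov chain, finds its limit distribution, and argues that wealth
concentrates around a maximum-entropy distribution. It then solves a single
agent's decision problem, and finds a fixed point of a monotone best-response
map.

In this paper, we give a proof that needs none of these steps. We name a
threshold, and bound the payoff of all deviations at once. The only tool is the
fact that a nonnegative quantity cannot keep falling on average. We apply it to
an agent's holding, to the indicator that this holding has reached a given
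level, and to the sum of the squares of all holdings. The proof is in
Section~\ref{sec:main}, and uses no outside results.

The original statement does not say how many tokens there are, and the scale on
which $\epsilon$ is measured also needs attention. We let the designer choose
the supply, depending on $\epsilon$. We normalise discounted utility, as
\citet{KFH15} do, whereas Alechina et al.\ write an unnormalised sum. Read in
this way, the theorem holds with perfect enforcement for every monitoring cost
and violation probability (Theorem~\ref{thm:main}). We do not prove the
stronger readings, with unnormalised utility or with an arbitrary supply,
because they are false (Theorems~\ref{thm:costly} and~\ref{thm:free}).

The quality of the equilibrium depends on the cost of monitoring. Below an
explicit bound, we obtain an equilibrium in which nearly every opportunity to
post is used. Above it, we obtain only one in which posts are rare. We also
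extend the proof to strategic violations with a fixed checking probability.
Finally, we show that after a small change to the mechanism, a large supply
gives frequent posting whenever a post is worth the cost of checking it.

\section{Incentivising Monitoring}

In this section we describe the game of \citet{AHKL16} and state our results.

\subsection{Unintentional Violation}\label{sec:model}

The game and the mechanism have the following parameters:
\begin{itemize}\setlength{\itemsep}{-1pt}
\item the number of agents, $n$, with $n$ rounds per unit of time;
\item the probability $b\in(0,1)$ that a post is bad, and the \emph{reward}
  $R=1/b$;
\item the cost $\alpha\in(0,1)$ of checking a post;
\item the discount factor $\delta\in(0,1)$ per unit of time;
\item the \emph{supply} $a>0$, which is the average number of tokens per agent;
\item an integer \emph{threshold} $k$.
\end{itemize}
Tokens are divisible. Initially nobody holds more than $k+R$ tokens, and the
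allocation is \emph{symmetric}: it may be random, but its distribution is
unchanged by renaming the agents. Examples are the equal split, and any fixed
allocation dealt out in random order. Each round $t=0,1,\ldots$ proceeds as
follows, with all draws uniform.
\begin{enumerate}\setlength{\itemsep}{-1pt}
\item A \emph{poster} is drawn from all the agents. If it holds less than one
  token, the round ends. Otherwise it submits a post.
\item The poster pays a \emph{fee} of one token to a \emph{recipient}, drawn
  from the other agents who hold fewer than $k+R$ tokens.
\item The agents other than the poster decide whether to volunteer. If any do,
  a \emph{monitor} is drawn from them and incurs the cost $\alpha$.
\item The post is bad with probability $b$, independently of everything so far.
  If it is bad and monitored, it is discarded, and a \emph{payer}, drawn from
  all agents who hold at least $R$ tokens, gives the monitor $R$ tokens.
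  Otherwise the poster gets utility 1.
\end{enumerate}
A payment is skipped if there is no eligible recipient or payer. A payment to
oneself counts as both made and received.

A strategy may depend on the whole history, including everyone's holdings. An
agent \emph{uses threshold $k$} if it volunteers exactly when it holds fewer
than $k$ tokens.\footnote{We allow a deviating agent to volunteer whatever it
holds. Barring it when a reward would take it above $k+R$ affects none of our
results.} A profile has \emph{perfect enforcement} if, with probability 1,
every submitted post is monitored.

Put $\gamma=\delta^{1/n}$ and $\lambda=n(1-\gamma)$, so that
$1-\delta\le\lambda\le\ln(1/\delta)$. For a bounded random sequence $Y^t$,
write
\[
  \avg{Y}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E Y^t
\]
for its discounted average. If $u_i^t$ is agent $i$'s utility in round $t$,
then its \emph{normalised utility} is
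\[
  U_i=\avg{n u_i}=\lambda\sum_{t\ge0}\delta^{t/n}\,\E u_i^t .
\]
A profile is an \emph{$\epsilon$-Nash equilibrium} if no agent $i$ can raise
$U_i$ by more than $\epsilon$ by changing its own strategy. Such a profile
remains an $\epsilon$-Nash equilibrium if $\lambda$ is replaced by the smaller
factor $1-\delta$ used by \citet{KFH15}.

Let $\rho^t$ be the fraction of agents who hold at least one token at the start
of round $t$. We call $\tau=\avg{\rho}$ the \emph{throughput}; it is the
discounted fraction of rounds in which a post is submitted. A monitored post
gives the agents a total expected utility of $1-b-\alpha$. So if everyone uses
threshold $k$ and enforcement is perfect, symmetry gives
\begin{equation}\label{eq:path}
  U_i=(1-b-\alpha)\,\tau \qquad\text{for every } i.
\end{equation}

To state the main theorem, define
\[
  c_0=0,\qquad c_1=1,\qquad c_{j+1}=(2+b)c_j-c_{j-1},\qquad
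  \alpha^*(b)=\frac{1-b}{1+c_{\lceil R\rceil}} .
\]
For example, $\alpha^*(1/2)=1/7$, and $\alpha^*(b)\approx0.073$ at the value
$b=0.2$ used in the simulations of Alechina et al. The bound falls quickly as
$b\to0$.

\begin{theorem}\label{thm:main}
For all $\alpha,b\in(0,1)$ and $\epsilon>0$, there is an $\eta>0$ with the
following property. Suppose that either
\begin{enumerate}\setlength{\itemsep}{-1pt}
\item[(a)] $a\ge1/\eta$ and $\alpha\le\alpha^*(b)$, or
\item[(b)] $a\le\eta$,
\end{enumerate}
and let $k=\lceil a/\eta\rceil$. Then there are $n_0$ and $\delta_0<1$ such
that, for all $n\ge n_0$ and $\delta\ge\delta_0$, all agents using threshold
$k$ is an $\epsilon$-Nash equilibrium with perfect enforcement. In case (a),
the throughput is at least $1-\epsilon$.
\end{theorem}

Thus a suitable supply exists for every $\alpha$ and $b$. The threshold is
positive and does not depend on $n$ or $\delta$, and $b$ need not be rational.

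The substantial case is (a). Case (b) holds only because so little is at stake
when tokens are scarce. However, a theorem that covers every $\alpha$ must
sometimes resort to such equilibria.

\begin{theorem}\label{thm:costly}
Suppose that $\alpha>1-b$, that all agents use threshold $k$, and that
enforcement is perfect. If this is an $\epsilon$-Nash equilibrium, then
$\tau\le\epsilon/(\alpha+b-1)$. Moreover, if some agent starts with at least one
token, then the unnormalised gain from never volunteering is at least
$(\alpha+b-1)/(n\lambda)$, which for each $n$ tends to infinity as $\delta\to1$.
\end{theorem}

\begin{proof}
An agent who never volunteers has nonnegative utility, so by \eqref{eq:path} it
gains at least $(\alpha+b-1)\tau$. This gives the first claim. Every payment
leaves the agent who receives it with at least one token, so under the
hypothesis of the second claim $\tau\ge1/n$. Dividing by $\lambda$ removes the
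normalisation.
\end{proof}

The supply cannot be arbitrary even when a post is worth much more than a
check. In the model of Friedman et al., work is the only source of income,
which is why patient agents want to work. The sketch of Alechina et al.\
carries this conclusion over to their mechanism. But here fees also reach
agents who never volunteer, and when $b$ is small such an agent can pay for
most of its posts from fees alone.

\begin{theorem}\label{thm:free}
Suppose that $\alpha>2\sqrt b$, and let $\epsilon=(\alpha-2\sqrt b)/2$. For
every sufficiently large $a$ there is a $\delta_0<1$ such that, if
$n\ge2a+2$, $\delta\ge\delta_0$, and every agent starts with $a$ tokens, then no
common threshold gives an $\epsilon$-Nash equilibrium with perfect enforcement.
\end{theorem}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:free}, and of the two
theorems below, are in Section~\ref{sec:proofs}.

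\subsection{Strategic Violation}

In the second scenario of Alechina et al., a poster who holds a token chooses
whether its post is bad, and a bad post that appears is worth $\kappa>1$ to it.
The choice is hidden from the other agents. The post is then selected for
checking with probability $q=1-1/\kappa$. A selected post goes through steps
2--4, with the quality that the poster chose. Any other post appears, and no
tokens move. The designer picks a target violation probability $b$ and sets
$R=1/b$.

We keep $q$ fixed, as the proof sketch of Alechina et al.\ does. We do not
analyse their additional rule that adjusts $q$ to the observed frequency of
violations.

\begin{theorem}\label{thm:strategic}
Fix $\kappa>1$. With the condition $\alpha\le\alpha^*(b)$ replaced by
$q\alpha\le1/(1+c_{\lceil R\rceil})$, Theorem~\ref{thm:main} holds in the
strategic game for the profile in which each agent uses threshold $k$ and makes
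each post bad with probability $b$. In place of perfect enforcement, every post
selected for checking is monitored.
\end{theorem}

\subsection{Optimising Social Welfare}

We return to unintentional violations. When $\alpha\le1-b$, equation
\eqref{eq:path} shows that the designer should aim for throughput close to 1.
The obstacle in Theorem~\ref{thm:free} is that agents with few tokens collect
fees but are exempt from paying rewards. It can be removed by giving both roles
to one agent. In the \emph{single-banker mechanism}, a banker is drawn in
step~2 from all agents who hold at least $R$ tokens, including the poster and
with no upper limit on holdings. The banker is both the recipient and the payer
for that round.

\begin{theorem}\label{thm:banker}
Suppose that $\alpha\le1-b$, $0<\epsilon<1$, $a\ge2(R+5)/\epsilon$ and $k>a+1$.
There is a $\delta_0<1$ such that, for all $n\ge2a+2$ and $\delta\ge\delta_0$,
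all agents using threshold $k$ is an $\epsilon$-Nash equilibrium of the
single-banker mechanism, with perfect enforcement and throughput at least
$1-\epsilon$.
\end{theorem}

\section{Related Work}

The game, the original mechanisms and the equilibrium claim are due to
\citet{AHKL16}. A journal version appeared later \citep{AHKL18}; our
comparisons and negative results refer to the 2016 text. The closest earlier
proofs are theirs and those of \citet{FHK06} and \citet{KFH15}. That approach
also describes the steady-state distribution of wealth, about which our
argument says little. \citet{JSS14} and \citet{BDJ18} study equilibria in which
agents always offer service, in scrip systems that select the volunteer with
the fewest tokens. Our threshold is far above the average holding, so our
equilibrium is likewise one in which almost everyone volunteers.

Each of our ingredients has precedents. The drift of a sum of squares is a
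standard tool in queueing theory. \citet{AKTZ24} and \citet{SYY26} use it to
prove that token systems are stable when the available provider with the fewest
tokens is selected, and Lemma~\ref{lem:flow} is a calculation of the same kind.
Comparing upward and downward crossings of a level also comes from queueing
theory \citep{BP77}. The idea that a long-run budget limits the gain from any
deviation appears in the work of \citet{JS07} on linked decisions, and of
\citet{GBI21} on artificial currencies. Our contribution is to show that these
elementary estimates suffice for the monitoring game.

\section{Conclusion}

For normalised utilities and a suitably chosen, symmetrically distributed
supply, the existence of a threshold equilibrium with perfect enforcement
follows from counting tokens. The same count shows that free riding can be
profitable in the original mechanism, and suggests a remedy. We have not
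determined whether the original mechanism has equilibria with perfect
enforcement and high throughput when
$\alpha^*(b)<\alpha\le\min(2\sqrt b,1-b)$. Nor have we characterised the
supplies that work for all $\epsilon$ at once.

\section{Appendix: Proofs}\label{sec:proofs}

Constants implicit in $O(\cdot)$ depend only on $b$. We write $x_j$ for agent
$j$'s holding at the start of the current round, and $B$ for an upper bound on
the initial holdings; unless stated otherwise, $B=k+R$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For any bounded sequence $Z^t\ge0$, we have
\[
  \sum_{t\ge0}\gamma^t(Z^{t+1}-Z^t)\ \ge\
  \sum_{t\ge0}(\gamma^{t+1}Z^{t+1}-\gamma^tZ^t)=-Z^0 .
\]
Writing $\Delta Z^t=Z^{t+1}-Z^t$, we obtain
\begin{equation}\label{eq:balance}
  \avg{n\,\Delta Z}\ \ge\ -\lambda\,\E Z^0 .
\end{equation}
Our first use of this inequality shows that a large supply gives high
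throughput.

\begin{lemma}\label{lem:flow}
Suppose that $k>a$, $n\ge2a+2$ and $\lambda B^2\le1$. If all agents use
threshold $k$, except possibly one who never volunteers, then
$\tau\ge1-(R+5)/a$.
\end{lemma}

\begin{proof}
Let $Q=\sum_jx_j^2$. A payment of $d$ tokens from an agent holding $y$ to an
agent holding $z$ changes $Q$ by at most $2d(z-y)+2d^2$. (This is an equality
unless the two agents coincide.)

Any set of at least $n-2$ agents has mean holding at most $an/(n-2)\le a+1$.
The recipient and the monitor are each drawn from such a set after removing
those members whose holdings reach a cutoff. So each holds at most $a+1$ in
expectation when drawn. A recipient exists, since $k+R>a+1$. The payer is drawn
from all agents after removing those below a cutoff, so it holds at least $a$
in expectation.

Hence, if $p$ submits a post, the fee changes $Q$ by at most $2(a+1-x_p)+2$ in
expectation, and the reward by at most $b(2R+2R^2)=2+2R$. The latter bound also
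holds if there is no monitor or no payer. The agents who can submit hold at
least $(a-1)n$ tokens between them. Averaging over the poster therefore gives
\[
  \avg{\Delta Q}\le 2(a+R+3)\tau-2(a-1).
\]
By \eqref{eq:balance} with $Z=Q/n$, the left side is at least $-1$. Thus
$\tau\ge(a-\frac32)/(a+R+3)\ge1-(R+5)/a$.
\end{proof}

Now fix an agent $i$. The \emph{rate} of an event in a round is $n$ times its
probability, given the history before that round. Let $P$, $W$, $G$ and $T$ be
the discounted averages of the rates at which $i$ submits a post, monitors,
receives a fee, and pays a reward, respectively. Let $F_j=\avg{\ind{x_i<j}}$, so
that $F_0=0$ and $P=1-F_1$. Monitoring earns at most $bR=1$ token in
expectation. So, whatever strategies are used, \eqref{eq:balance} with $Z=x_i$
gives the budget constraint
\begin{equation}\label{eq:budget}
  P+RT\le G+W+\lambda B .
\end{equation}

Let $0<\eta\le1/4$ and $k=\lceil a/\eta\rceil$. Take $n\ge\max(1/\eta,2a+2)$ and
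$\delta\ge\exp(-\eta/B^2)$, so that
$\lambda\le\lambda B\le\lambda B^2\le\eta$. Suppose that $i$ uses an arbitrary
strategy, and that all the others use threshold $k$.

At every moment, at most $an/k\le\eta n$ agents hold $k$ or more tokens, so at
least $(1-\eta)n\ge3$ hold fewer. One of these is neither $i$ nor the poster,
so enforcement is perfect and
\begin{equation}\label{eq:utility}
  U_i=(1-b)P-\alpha W .
\end{equation}
Moreover, any draw of a recipient or monitor in which $i$ is a candidate has at
least $(1-\eta)n-1\ge(1-2\eta)n$ candidates, while a draw of a payer has at most
$n$. Let $s$ be the probability, given the history, that an agent other than
$i$ submits a post in the current round. Since $1/(1-2\eta)\le1+4\eta$,
\begin{itemize}\setlength{\itemsep}{-1pt}
\item $i$ receives a fee at rate at most $s+4\eta$;
\item $i$ monitors at rate at most $s+4\eta$;
\item if $x_i\ge R$, then $i$ pays a reward at rate at least $bs$.
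\end{itemize}

\paragraph{Case (a).}
Let $r=\lceil R\rceil$. The bounds on the rates give $G\le\avg{s}+4\eta$ and
$RT\ge\avg{s\,\ind{x_i\ge R}}\ge\avg{s}-F_r$. Substituting in
\eqref{eq:budget},
\begin{equation}\label{eq:work}
  W\ge P-F_r-5\eta .
\end{equation}
So $i$ can work appreciably less than it posts only by spending time with fewer
than $r$ tokens. We show that it must then also spend time unable to post.

For an integer $j\ge1$, take $Z=\ind{x_i\ge j}$. If $j\le x_i<j+1$, then $Z$
falls whenever $i$ is the poster, which happens at rate 1. For $Z$ to rise,
either $j-1\le x_i<j$ and $i$ receives a fee, or $x_i<j$ and $i$ receives a
reward. These have rates at most $1+4\eta$ and $b(1+4\eta)$. So
\eqref{eq:balance} gives
\[
  F_{j+1}-F_j\le(F_j-F_{j-1})+bF_j+9\eta .
\]
The numbers $c_j$ satisfy this recurrence with equality and without the error
term. By simultaneous induction on $j=1,\ldots,r$,
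\[
  F_j-F_{j-1}\le(c_j-c_{j-1})F_1+O(\eta)
  \qquad\text{and}\qquad F_j\le c_jF_1+O(\eta).
\]
Combining the bound on $F_r$ with \eqref{eq:utility} and \eqref{eq:work}, we get
\[
  U_i\le(1-b-\alpha)(1-F_1)+\alpha c_rF_1+O(\eta)\le1-b-\alpha+O(\eta),
\]
because $\alpha\le\alpha^*(b)$ says exactly that $\alpha c_r\le1-b-\alpha$.

If $i$ uses threshold $k$ like everyone else, then $\tau\ge1-O(\eta)$ by
Lemma~\ref{lem:flow}, and so $U_i\ge1-b-\alpha-O(\eta)$ by \eqref{eq:path}.
Thus a deviation gains at most $O(\eta)$.

\paragraph{Case (b).}
At most $an$ agents hold a whole token, so $s\le a\le\eta$. Hence
$G,W\le5\eta$, and $P\le11\eta$ by \eqref{eq:budget}. By \eqref{eq:utility},
every strategy gives $i$ a utility between $-5\eta$ and $11\eta$.

\medskip
In both cases, taking $\eta$ small enough in terms of $b$ and $\epsilon$
completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

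Put $\eta=1/a$ and $B=a$, and take $\delta\ge\exp(-1/a^2)$, so that
$\lambda B^2\le1$. Suppose that threshold $k$ gives perfect enforcement. The
first post needs a volunteer, so $k>a$. By Lemma~\ref{lem:flow} and
\eqref{eq:path}, each agent's utility is within $O(\eta)$ of $1-b-\alpha$.

Now let $i$ deviate by never volunteering. Lemma~\ref{lem:flow} still applies,
and $s\ge\rho-1/n$, so $\avg{1-s}=O(\eta)$.

We claim that $T\le2b+O(\eta)$. If $k\ge2a$, every draw of a recipient has at
least $n/2-1$ candidates. Then $G\le2+O(\eta)$, and the claim follows from
\eqref{eq:budget} with $W=0$. If $k<2a$, no holding ever exceeds $2a+R+1$. The
number $N$ of eligible payers then always satisfies $an\le Rn+(2a+1)N$, so
$T\le b(2a+1)/(a-R)=2b+O(\eta)$.

Let $f_j=F_{j+1}-F_j$ and $L=\lceil1/\sqrt b\rceil$; we may assume that
$a\ge L$. For $1\le j<L$, take $Z=\ind{x_i<j}$. In step~2 of a round, $Z$ rises
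only if $j\le x_i<j+1$ and $i$ is the poster. It falls if $j-1\le x_i<j$ and $i$
receives the fee, which then happens at rate at least $s$. In step~4, it rises
only if $i$ is the payer. So \eqref{eq:balance} gives
\[
  f_j\ge f_{j-1}-\avg{1-s}-T-\lambda\ge f_{j-1}-2b-O(\eta).
\]
It follows that $1\ge\sum_{j=0}^{L-1}f_j\ge Lf_0-bL(L-1)-O(\eta)$, and hence
\[
  F_1=f_0\le1/L+b(L-1)+O(\eta)\le2\sqrt b+O(\eta).
\]
The deviation therefore yields at least
$(1-b)(1-F_1)\ge1-b-2\sqrt b-O(\eta)$. The gain is at least
$\alpha-2\sqrt b-O(\eta)$, which exceeds $\epsilon$ when $a$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:strategic}}

The count of agents below the threshold in Section~\ref{sec:main} shows that
every selected post is monitored, whatever $i$ does. So a bad post is worth
$(1-q)\kappa=1$ in expectation, the same as a good one.

Tokens move only when a post is selected. When everyone follows the profile,
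this multiplies the expected change in $Q$ in Lemma~\ref{lem:flow} by $q$. When
$i$ deviates, it multiplies each of our bounds on the rates of payments and
monitoring by $q$. These bounds do not depend on the quality of $i$'s own
posts: about a round in which such a post is selected, we used only that $i$
pays the fee and receives nothing. So Lemma~\ref{lem:flow} and the inequalities
relating $P$, $W$, $G$, $T$ and $F_j$ all hold if we divide $W$, $G$, $T$ and
$\lambda$ by $q$, keep $P=1-F_1$, and take $\delta\ge\exp(-q\eta/B^2)$.

Equations \eqref{eq:utility} and \eqref{eq:path} become $U_i=P-q\alpha W$ and
$U_i=(1-q\alpha)\tau$. Both cases now conclude as before, with $1$ in place of
$1-b$ and $q\alpha$ in place of $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:banker}}

Take $\delta\ge\exp(-\epsilon/(2B^2))$. A banker always exists, since $a\ge R$.
Any $n-2$ agents have mean holding at most $a+1<k$, so enforcement is perfect
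even if one agent $i$ deviates. Each time $i$ receives a fee, it pays a reward
with probability $b$, and it pays at no other time. Thus $G=RT$, and
\eqref{eq:budget} and \eqref{eq:utility} give
\[
  U_i\le(1-b-\alpha)P+\lambda B\le1-b-\alpha+\epsilon/2 .
\]

Now suppose that nobody deviates, that $p$ submits a post, and that the banker
is $w$. The fee changes $Q$ by at most $2(x_w-x_p)+2$. The banker then holds at
least $x_w$, so the reward changes $Q$ by at most $2(a+1-x_w)+2R$ in
expectation. The sum is less than $2(a+R+3-x_p)$, the bound used in
Lemma~\ref{lem:flow}. Hence $\tau\ge1-(R+5)/a\ge1-\epsilon/2$, and
\eqref{eq:path} gives $U_i\ge1-b-\alpha-\epsilon/2$. \qed

\begin{thebibliography}{99}

\bibitem[Alechina et~al.(2016)]{AHKL16}
N.~Alechina, J.~Y. Halpern, I.~A. Kash, and B.~Logan.
Decentralised norm monitoring in open multi-agent systems.
arXiv:1602.06731, 2016.

\bibitem[Alechina et~al.(2018)]{AHKL18}
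N.~Alechina, J.~Y. Halpern, I.~A. Kash, and B.~Logan.
Incentive-compatible mechanisms for norm monitoring in open multi-agent systems.
\emph{Journal of Artificial Intelligence Research}, 62:433--458, 2018.

\bibitem[Ashlagi et~al.(2024)]{AKTZ24}
I.~Ashlagi, S.~Kerimov, O.~Tamuz, and G.~Zhao.
The power of two in token systems.
arXiv:2405.12414, 2024.

\bibitem[Bo et~al.(2018)]{BDJ18}
Y.~Bo, M.~Dawande, and G.~Janakiraman.
Analysis of scrip systems: On an open question in Johnson et al.\ (2014).
\emph{Operations Research}, 66(3):611--619, 2018.

\bibitem[Brill and Posner(1977)]{BP77}
P.~H. Brill and M.~J.~M. Posner.
Level crossings in point processes applied to queues: Single-server case.
\emph{Operations Research}, 25(4):662--674, 1977.

\bibitem[Friedman et~al.(2006)]{FHK06}
E.~J. Friedman, J.~Y. Halpern, and I.~A. Kash.
Efficiency and Nash equilibria in a scrip system for P2P networks.
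In \emph{Proc.\ 7th ACM Conference on Electronic Commerce}, 2006.
arXiv:0705.4094.

\bibitem[Gorokh et~al.(2021)]{GBI21}
A.~Gorokh, S.~Banerjee, and K.~Iyer.
From monetary to nonmonetary mechanism design via artificial currencies.
\emph{Mathematics of Operations Research}, 46(3):835--855, 2021.

\bibitem[Jackson and Sonnenschein(2007)]{JS07}
M.~O. Jackson and H.~F. Sonnenschein.
Overcoming incentive constraints by linking decisions.
\emph{Econometrica}, 75(1):241--257, 2007.

\bibitem[Johnson et~al.(2014)]{JSS14}
K.~Johnson, D.~Simchi-Levi, and P.~Sun.
Analyzing scrip systems.
\emph{Operations Research}, 62(3):524--534, 2014.

\bibitem[Kash et~al.(2015)]{KFH15}
I.~A. Kash, E.~J. Friedman, and J.~Y. Halpern.
An equilibrium analysis of scrip systems.
\emph{ACM Transactions on Economics and Computation}, 3(3), 2015.
arXiv:1204.2942.

\bibitem[Sentenac et~al.(2026)]{SYY26}
F.~Sentenac, M.~Yang, and S.~H. Yu.
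When do token systems stabilize? Compatibility constraints and community
structure.
arXiv:2610.36744, 2026.

\end{thebibliography}

\end{document}
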